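# Single-Server Private Information Retrieval with Side Information under Non-Uniform Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who retrieves one of $K$ messages from a single server, already holds some of the others, and must hide its demand. Kadhe et al. showed that the capacity is $\lceil K/(M+1)\rceil^{-1}$ when the side information is a uniformly random set of $M$ messages. We characterize the capacity for every prior under which all demands are possible. Its inverse is the least expected index coding rate over all couplings of the conditional distributions of the side information.

We then evaluate this expression in the popularity model of Gomez-Leos and Heidarzadeh, for which only bounds were known. We obtain a closed form for every popularity profile when $M=1$. For general $M$ we obtain closed forms under regularity conditions, which Zipf profiles with a fixed exponent below one satisfy for all large $K$. When $M$ is fixed and the side information is drawn from a distribution that favors higher-ranked messages, we find the capacity asymptotically in $K$. When messages are held independently of one another, we find the minimum download to within one message.

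## I. Introduction

In Private Information Retrieval (PIR), a user downloads a message without disclosing which one. With one server and information-theoretic privacy, all $K$ messages must be downloaded [1]. Kadhe, Garcia, Heidarzadeh, El Rouayheb, and Sprintson [2] showed that $\lceil K/(M+1)\rceil$ messages are necessary and sufficient if the user holds $M$ other messages, chosen uniformly at random and unknown to the server.

Their converse holds for every prior, but their scheme needs the uniform one. Caches, however, tend to contain popular content, and even a uniformly chosen cache becomes non-uniform, given the demand, when some messages are requested more often than others [3]. The following example shows that both the scheme and the converse must then change.

**Example 1.** Let $K=4$ and $M=1$, and give the messages weights $2,2,1,1$. The user holds one of the three messages it does not want, chosen with probability proportional to its weight. The query is a partition, and the server returns the XOR of each part. We give the query the following distribution, whatever the demand.

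| Partition | $\{1,3\},\{2,4\}$ | $\{1,4\},\{2,3\}$ | $\{1,2\},\{3,4\}$ | $\{1,2\},\{3\},\{4\}$ |
|---|---|---|---|---|
| Probability | $1/4$ | $1/4$ | $1/5$ | $3/10$ |

For all $w\ne j$, the probability that $w$ is paired with $j$ is at most the probability that a user who wants $w$ holds $j$. The user can therefore correlate the partition with its side information so that it always decodes. The expected download is $2.3$ messages.

The converse of [2] gives only $2$, and the best randomization between the two schemes of [2], which is the approach of [3], downloads $2.4$. We will see that $2.3$ is optimal. ∎

### A. Our Contributions

We extend the capacity theorem of [2] from the uniform prior to all priors under which every demand is possible (Theorem 1). The resulting expression involves index coding rates. This is unavoidable, because index coding is a special case of the problem.

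We then derive an explicit lower bound on the download and construct XOR schemes for several families of priors.

- In the popularity model of [3], we give the exact capacity for $M=1$ and every profile (Theorem 2). For general $M$, we give it in two regimes: a limited popularity ratio when $(M+1)\nmid K$ and $K\ge 2M$, and regular profiles with large $K$ when $(M+1)\mid K$ (Theorem 3).
- For ranked priors, which include every popularity profile, we determine the download up to $O(M\sqrt{K\log K})$ (Theorem 4).
- For independently held messages, we determine it to within one message (Theorem 5).

### B. Related Work

The link with index coding and the use of partitions as queries come from [2]. The closest later work is that of Gomez-Leos and Heidarzadeh [3]. They introduced the popularity model and proved the capacity upper bound $(M+1)/K$. For $(M+1)\mid K$ and $M+1<\sqrt K$, they obtained a lower bound by choosing at random between the Partition and Code scheme and the MDS scheme of [2]. We know of no earlier converse for this problem that depends on the profile. Other work treats popularity without side information [4], multiple servers [5], [6], and leakage [7].

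Our partition schemes are related to couplings that take few distinct values. Such couplings, and the sum of pointwise maxima that limits them, appear in [10]–[12]. Other borrowed techniques are credited where they are used.

## II. Problem Formulation

Write $[K]=\{1,\dots,K\}$, where $K\geq2$. For a vector $\lambda$, write $\lambda(S)=\sum_{j\in S}\lambda_j$. Logarithms are to base two.

The server stores independent uniform $t$-bit messages $X=(X_1,\dots,X_K)$. The demand index $\mathbf W$ and the side information index set $\mathbf S\subseteq[K]\setminus\{\mathbf W\}$ are jointly independent of $X$. Their joint distribution, the *prior*, is public. As in [2], we assume throughout that $\mathbb P(\mathbf W=w)>0$ for every $w$. Let
$$p_w(S)=\mathbb P(\mathbf S=S\mid \mathbf W=w).$$
When $\mathbf S$ has a fixed size, we denote it by $M$, with $1\le M<K$, and put $k=M+1$.

The query $Q$ is a discrete, possibly stochastic function of $(\mathbf W,\mathbf S,X_{\mathbf S})$. The answer $A$ is a function of $(Q,X)$. A scheme must meet two requirements.

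1. *Decodability:* $H(X_{\mathbf W}\mid A,Q,\mathbf W,\mathbf S,X_{\mathbf S})=0$.
2. *$W$-privacy:* $I(\mathbf W;Q,A,X)=0$.

The *minimum download* and the *capacity* are
$$D=\liminf_{t\to\infty}\ \inf_{\text{schemes}}\frac{H(A\mid Q)}{t},\qquad C_W=\frac1D .$$
The download is thus averaged over queries, as in [6]. Measuring it by $H(A\mid\mathbf W,\mathbf S)$, as in [3], gives the same $D$. Indeed, this quantity is at least $H(A\mid Q)-H(\mathbf W,\mathbf S)$ and at most $H(A\mid Q)+H(Q)$, and $H(Q)$ is bounded independently of $t$ in our schemes.

## III. Main Results

We identify a tuple $G=(S_1,\dots,S_K)$, where $w\notin S_w$, with the directed graph in which $w$ has out-neighborhood $S_w$. Let $\beta(G)$ be its index coding broadcast rate (see Section IV-A). A *coupling* is a random graph $\mathbf G=(\mathbf S_1,\dots,\mathbf S_K)$ such that $\mathbf S_w\sim p_w$ for each $w$.

**Theorem 1.** *For every prior,*
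$$\frac1{C_W}=D=\min_{\text{couplings }\mathbf G}\ \mathbb E\,\beta(\mathbf G).\tag{1}$$
*In particular, for every numbering of the messages,*
$$D\ \ge\ \Lambda:=\sum_{w=1}^K\mathbb P\big(\mathbf S\subseteq[w-1]\ \big|\ \mathbf W=w\big).\tag{2}$$

If each $p_w$ is a point mass, then (1) is the broadcast rate of an arbitrary graph. In Example 1, $\Lambda=0+\frac12+\frac45+1=2.3$.

In the *popularity model* [3], a profile $\lambda_1\ge\dots\ge\lambda_K>0$ with sum one is given. The set $\mathbf S$ is a uniform $M$-subset, and $\mathbf W$ is drawn from its complement in proportion to $\lambda$. By Bayes' rule,
$$p_w(S)\ \propto\ \frac1{1-\lambda(S)},\qquad |S|=M,\ w\notin S.\tag{3}$$
For $M=1$, every profile is covered by the next theorem, with $\mu_j\propto1/(1-\lambda_j)$.

**Theorem 2.** *Let $M=1$ and $p_w(\{j\})=\mu_j/(1-\mu_w)$ for $j\ne w$, where $\mu_1\ge\dots\ge\mu_K>0$ sum to one. Put $E_m=\sum_{i<j\le m}\mu_j/(1-\mu_i)$. Then*
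$$D=K-E_K+\max_{m\in[K],\ m\text{ odd}}\Big(E_m-\frac{m-1}2\Big).$$

**Theorem 3.** *Consider the popularity model.*

*(a) If $(M+1)\nmid K$, $K\ge2M$, and $\lambda_1/\lambda_K\le1+\frac{K-M}{4M^2}$, then $D=\lceil K/(M+1)\rceil$.*

*(b) For every $M$ and $\gamma\in(0,1)$ there is a $K_0$ with the following property. Let $K\ge K_0$ be a multiple of $M+1$, and put $a=\lceil K/3\rceil$ and $b=\lceil 2K/3\rceil$. If*
$$\lambda([M])\le1-\gamma\qquad\text{and}\qquad\gamma(\lambda_b-\lambda_K)\le\lambda_a-\lambda_b,\tag{4}$$
*then, with the inner sums taken over $M$-sets,*
$$D=\Lambda=\sum_{w=1}^K\frac{\sum_{S\subseteq[w-1]}(1-\lambda(S))^{-1}}{\sum_{S\not\ni w}(1-\lambda(S))^{-1}}.$$

For instance, fix $M$ and a Zipf profile $\lambda_j\propto j^{-s}$ with $s>0$. We have $1-\lambda([M])\ge\lambda_{M+1}/\lambda([M+1])$, which does not depend on $K$, and $(\lambda_a-\lambda_b)/(\lambda_b-\lambda_K)$ has a positive limit. So part (b) applies to all large multiples of $M+1$. If $s<1$, part (a) applies to all other large $K$, and hence
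$$C_W=\Big(\max\Big\{\Lambda,\Big\lceil\frac K{M+1}\Big\rceil\Big\}\Big)^{-1}\quad\text{for all large }K.$$

Call a distribution $f$ on $M$-subsets *ranked* if $f(T')\ge f(T)$ whenever some bijection $T\to T'$ increases no element. A prior is *ranked* if there is such an $f$ for which every $p_w$ is $f$ conditioned on avoiding $w$.

**Theorem 4.** *For a ranked prior and $\mathbf T\sim f$,*
$$0\ \le\ D-\big(K-\mathbb E\max\mathbf T\big)\ \le\ 5M\sqrt{K\log(4K)} .$$

Since $D\ge K/(M+1)$ by [2], this determines the capacity up to a factor $1+o(1)$ when $M$ is fixed and $K\to\infty$. We give two examples in this regime.

- Let $f(T)\propto\prod_{j\in T}j^{-s}$, with $0\le s<1$ fixed. Then $\mathbf T$ consists of $M$ independent Zipf samples conditioned on being distinct, and $\mathbb P(\max\mathbf T\le xK)\to x^{(1-s)M}$ for $0\le x\le1$. Thus $C_W\sim(1+(1-s)M)/K$.
- In (3), let $M\ge2$ and $\lambda_1=1-K^{-2}$, with the other popularities equal. With probability tending to one, $\mathbf T$ consists of $1$ and a uniform $(M-1)$-set, so $D\sim K/M$. The bounds of [3] place $D$ only between $K/(M+1)$ and $(1-o(1))K$.

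**Theorem 5.** *Suppose that, given $\mathbf W=w$, each $j\ne w$ belongs to $\mathbf S$ independently with probability $\rho_j$, where $1\ge\rho_1\ge\dots\ge\rho_K>0$. Then*
$$\Lambda\le D<\Lambda+1,\qquad \Lambda=\sum_{w=1}^K\prod_{j>w}(1-\rho_j).$$

## IV. Arbitrary Priors

### A. Index Coding Problem

An index code for $G$ is an encoding of $X$ from which, for every $w$, the message $X_w$ can be recovered with the help of $X_{S_w}$. Let $\beta_t(G)$ be the least length in bits of such a code for $t$-bit messages. By subadditivity, $\beta(G)=\inf_t\beta_t(G)/t=\lim_t\beta_t(G)/t$.

We use two known facts. First, $\beta(G)$ is at least the number of vertices of any acyclic induced subgraph [8], [9]. Second, $\beta(G)\ge\lceil K/(M+1)\rceil$ if all out-degrees equal $M$ [2].

Call a set $F$ of databases *$G$-decodable* if, for every $w$, any two members of $F$ that agree on $S_w$ also agree at $w$. The next lemma is a standard covering argument (cf. [9]).

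**Lemma 1.** *A nonempty $G$-decodable set satisfies $\log|F|\le t(K-\beta(G))$.*

*Proof.* For messages of $nt$ bits, the product $F^n$ and all its XOR translates are $G$-decodable. Choose $\lceil ntK\,2^{ntK}/|F|^n\rceil$ translates independently and uniformly. The expected number of uncovered databases is at most $2^{ntK}e^{-ntK}<1$, so some choice covers all of them. Naming a translate that contains the database is an index code of length $n(tK-\log|F|)+O(\log n)$. Divide by $nt$ and let $n\to\infty$. ∎

### B. Converse for Theorem 1

Fix a scheme. The probability
$$\mathbb P(Q=q\mid\mathbf W=w,X=x)=\sum_Sp_w(S)\,\mathbb P(Q=q\mid w,S,x_S)$$
does not depend on $x_w$. By privacy, it equals $\mathbb P(Q=q\mid X=x)$ for every $w$. It therefore depends on no coordinate of $x$, so $Q$ is independent of $X$.

Given $(Q,X)=(q,x)$, draw $\mathbf S_1,\dots,\mathbf S_K$ independently, with
$$\mathbf S_w\sim\mathbb P(\mathbf S=\cdot\mid\mathbf W=w,Q=q,X=x).$$
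By privacy, conditioning on $\mathbf W=w$ does not change the distribution of $(Q,X)$. Hence these conditional distributions are well defined and $\mathbf S_w\sim p_w$. Thus $\mathbf G=(\mathbf S_1,\dots,\mathbf S_K)$ is a coupling.

Suppose that $x$ has positive probability given $(Q,A,\mathbf G)=(q,a,G)$. Then, for every $w$, the outcome $(\mathbf W,\mathbf S,Q,A,X)=(w,S_w,q,a,x)$ has positive probability in the scheme. By decodability, the set of all such $x$ is $G$-decodable. Lemma 1 gives
$$tK=H(X\mid Q)\le H(A\mid Q)+H(\mathbf G)+t\big(K-\mathbb E\beta(\mathbf G)\big).$$
Since $H(\mathbf G)\le K^2$, we obtain $H(A\mid Q)/t\ge\mathbb E\beta(\mathbf G)-K^2/t$. This proves the lower bound in (1). If the query does not use the contents $X_{\mathbf S}$, then $(Q,\mathbf G)$ is independent of $X$ and the term $K^2/t$ is not needed.

In any graph, the vertices $w$ with $S_w\subseteq[w-1]$ induce an acyclic subgraph. Their expected number is $\Lambda$ under every coupling, which proves (2). ∎

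### C. Achievability for Theorem 1

The couplings form a nonempty polytope, so some coupling $\mathbf G$ attains the minimum. A user with demand $w$ and side information $S$ draws $\mathbf G$ conditionally on $\mathbf S_w=S$ and sends it as the query. The server answers with an optimal index code for that graph, from which the user decodes $X_w$.

Given any demand and any database, the query has the distribution of $\mathbf G$, so the scheme is private. Its normalized download is at most $\mathbb E\beta_t(\mathbf G)/t$, which tends to $\mathbb E\beta(\mathbf G)$. ∎

### D. Partition Schemes

Call a random partition $\Pi$ of $[K]$ *admissible* if, for each $u$, it can be coupled with a set $\mathbf S_u\sim p_u$ that contains all other members of the part of $u$. The user then draws $\Pi$ conditionally on its side information, as above, and the server returns the XOR of each part. Hence
$$D\le\mathbb E|\Pi|\quad\text{for every admissible }\Pi.\tag{5}$$
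These schemes work for every $t\geq1$.

Suppose now that $|\mathbf S|=M$. For each $k$-set $B$ and each $u\in B$, choose a number $0\le g_u(B)\le p_u(B\setminus\{u\})$. For nonempty $P$, let $y(B,P)$ be the length of the set of levels $s>0$ at which $\{u\in B:g_u(B)>s\}=P$. Then
$$\sum_{P\ni u}y(B,P)=g_u(B),\qquad\sum_Py(B,P)=\max_{u\in B}g_u(B).\tag{6}$$
We call $y(P)=\sum_By(B,P)$ the *level weights* of $g$.

**Lemma 2.** *Suppose that a random family of disjoint nonempty sets contains each $P$ with probability at most $y(P)$. Adding the uncovered indices as singletons gives an admissible partition.*

*Proof.* Fix $u$. If $u$ lies in a member $P$ of the family, choose $B$ with probability $y(B,P)/y(P)$ and set $\mathbf S_u=B\setminus\{u\}$. By (6), this assigns probability at most $p_u(B\setminus\{u\})$ to $B\setminus\{u\}$. If $u$ is uncovered, draw $\mathbf S_u$ from the unused part of $p_u$, normalized. ∎

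For any weights on sets, the *degree* of $u$ is the total weight of the sets that contain $u$.

## V. Popularity Profiles

### A. Converse for Theorem 2

When all out-degrees are one, the directed cycles are vertex-disjoint. Deleting one vertex from each shows that $\beta(G)$ is at least $K$ minus the number of cycles.

Fix an odd $m$. At most $(m-1)/2$ cycles lie inside $[m]$. Every other cycle enters its largest vertex through an arc $(i,j)$ with $i<j$ and $j>m$. Under any coupling, the expected number of such arcs is $E_K-E_m$. By Theorem 1,
$$D\ge K-\frac{m-1}2-(E_K-E_m).\qquad∎$$

### B. Achievability for Theorem 2

We use Edmonds' theorem [13]. Nonnegative edge weights are the edge probabilities of a random matching if and only if every degree is at most one and every vertex set $U$ of odd size spans weight at most $(|U|-1)/2$.

For $i<j$, give the edge $\{i,j\}$ the weight $\mu_j/(1-\mu_i)=p_i(\{j\})$. This is at most $p_j(\{i\})$, because $(\mu_i-\mu_j)(1-\mu_i-\mu_j)\ge0$. All degrees are therefore at most one.

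We claim that only the sets $[m]$ can violate the odd-set condition. Let $U=\{u_1<\dots<u_n\}\ne[n]$, so that $1-\mu(U)\ge\mu_{u_n}$. Put
$$b_l=\sum_{i>l}\mu_{u_i},\qquad c_l=1-\mu(U)+\sum_{i<l}\mu_{u_i}.$$
The weight spanned by $U$ is $\sum_{l=1}^{n-1}b_l/(b_l+c_l)$. The sum $b_l-\mu_{u_n}$ has $n-l-1$ terms, so it is at most the sum of the $n-l-1$ largest weights in $U$. Hence $b_l\le c_{n-l}$ for all $l\in[n-1]$. It follows that $b_lb_{n-l}\le c_lc_{n-l}$, or equivalently
$$\frac{b_l}{b_l+c_l}+\frac{b_{n-l}}{b_{n-l}+c_{n-l}}\le1.$$
Summing over $l$ proves the claim.

For $m=3,5,\dots$ in turn, lower the weights inside $[m]$ just enough to satisfy the condition for $[m]$. Each reduction also counts toward all later sets, so the total reduction is $\delta=\max_{m\text{ odd}}(E_m-\frac{m-1}2)$. Edmonds' theorem gives a random matching of expected size $E_K-\delta$. It contains each $\{i,j\}$ with probability at most $\min\{p_i(\{j\}),p_j(\{i\})\}$. Lemma 2, with $g_u(B)=p_u(B\setminus\{u\})$, and (5) give $D\le K-E_K+\delta$. ∎

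### C. Achievability for Theorem 3(a)

The converses for both parts of Theorem 3 follow from Theorem 1 and the facts in Section IV-A, so it remains to give the schemes. The next lemma uses Tanner's eigenvalue argument [14].

**Lemma 3.** *Let $n\ge2M-1$ and $\eta\ge0$. Index rows by the $(M-1)$-subsets $R$ of an $n$-set, and columns by its $M$-subsets $S$. Any prescribed row sums in $[(M-1)\eta,M\eta]$ are attained by a nonnegative matrix that is supported on the pairs $R\subset S$ and has equal column sums.*

*Proof.* The cases $M=1$ and $\eta=0$ are immediate. Otherwise, take a family $\mathcal R$ containing a fraction $\alpha>0$ of the rows. Its share of the prescribed total is at most
$$\frac{M\alpha}{M\alpha+(M-1)(1-\alpha)}=\frac{M\alpha}{M-1+\alpha}.$$
By the max-flow min-cut theorem, it suffices to show that at least this fraction of the columns contain a member of $\mathcal R$.

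Let $h(S)$ be the fraction of the $(M-1)$-subsets of $S$ that lie in $\mathcal R$. For uniform $S$, we have $\mathbb Eh=\alpha$. If $N$ is the inclusion matrix, then $NN^{\mathsf T}-(n-M+1)I$ is the adjacency matrix of the Johnson graph. By [15, Theorem 9.1.2], the eigenvalues of $NN^{\mathsf T}$ are therefore $(M-j)(n-M+1-j)$ for $0\le j<M$, and the eigenspace for $j=0$ consists of the constants.

The second eigenvalue is at most $(M-1)/M$ times the first, so $\operatorname{Var}h\le\frac{M-1}M\alpha(1-\alpha)$. By Cauchy–Schwarz,
$$\mathbb P(h>0)\ge\frac{(\mathbb Eh)^2}{\mathbb Eh^2}\ge\frac{M\alpha}{M-1+\alpha}.\qquad∎$$

Since $k\nmid K$, we can fix $\lceil K/k\rceil$ part sizes that sum to $K$, such that one designated part has size $M$ and the others have size at most $k$. Fill these parts uniformly at random. We show that this partition is admissible.

Put $\kappa_v=(\lambda_v-\lambda_K)/(1-M\lambda_K)$, $\sigma=\kappa([K])$, and $\varepsilon=M\kappa_1$. Since $1-\sigma=(K-M)\lambda_K/(1-M\lambda_K)$, the hypothesis gives
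$$\sigma+4M\varepsilon\le1.\tag{7}$$
Fix $u$. By (3), $p_u(S)$ is proportional to
$$\phi(S)=\frac1{1-\kappa(S)}=1+\sum_{v\in S}\kappa_v\phi(S).$$

On the ground set $[K]\setminus\{u\}$, consider the matrix with entry $\kappa_v\phi(S)$ at $(S\setminus\{v\},S)$ for $v\in S$, and zeros elsewhere. Its column sums are $\phi(S)-1$. Its row sums lie between $\sigma-\varepsilon$ and $\sigma/(1-\varepsilon)\le\sigma+\varepsilon$.

Raising every row sum to $c=\sigma+(2M-1)\varepsilon$ requires increments in $[2(M-1)\varepsilon,2M\varepsilon]$. By Lemma 3, we can do so while adding the same amount $\delta$ to every column, where
$$\delta\le2M\varepsilon\cdot\frac M{K-M}\le2M\varepsilon.$$
Now $\phi(S)$ equals $1-\delta$ plus the column sum of a nonnegative matrix whose row sums all equal $c$. Also $c\le1-\delta$, by (7).

Thus $p_u$ is a mixture of the uniform distribution and the distribution of a set containing a uniform $(M-1)$-subset of $[K]\setminus\{u\}$. The second component has weight
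$$\frac{cM}{cM+(1-\delta)(K-M)}\le\frac MK.$$
A uniform $M$-set also contains a uniform $(M-1)$-set, so we may raise this weight to exactly $M/K$.

This is the probability that $u$ falls in the designated part, in which case its partners form a uniform $(M-1)$-set. Otherwise, given their number, its partners form a uniform set of size at most $M$, which extends to a uniform $M$-set. The partition is therefore admissible, and (5) completes the proof. ∎

### D. Achievability for Theorem 3(b)

We construct a partition in which every set occurs with probability exactly its level weight. The first lemma below is used to place a few exceptional parts. The second corrects the resulting error on the parts of size $k$.

**Lemma 4.** *Let $d,r$ be positive integers. Let $z$ be nonnegative weights on $d$-sets with total $Y>0$ and all degrees at most $Y/(dr)$. Then some random family of exactly $r$ disjoint $d$-sets contains each $P$ with probability $rz(P)/Y$.*

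*Proof.* By the separating hyperplane theorem, it suffices to find, for each real function $c$ on $d$-sets, $r$ disjoint sets of total value at least $(r/Y)\sum_Pc(P)z(P)$.

Lay the sets of positive weight along $[0,Y)$ as half-open segments of lengths $z(P)$, in decreasing order of $c$. Let $\tilde c$ be the resulting nonincreasing step function. Choose sets one at a time. After $i<r$ choices, the sets that meet a chosen set have total weight at most $iY/r$. The segments that start in $[0,iY/r]$ have greater total length, so one of them is still available. Choose it. Its value is at least
$$\tilde c(iY/r)\ge\frac rY\int_{iY/r}^{(i+1)Y/r}\tilde c .$$
Sum over $i=0,\dots,r-1$. ∎

Put $\nu=\binom{K-1}M$. When $k\mid K$, a uniform partition into $k$-sets contains a given $k$-set with probability $1/\nu$. Call a real function on $k$-sets *balanced* if all its degrees are zero, and let $\|\cdot\|$ denote the maximum norm.

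**Lemma 5.** *Let $K$ be a sufficiently large multiple of $k$, and let $e$ be balanced with $\|e\|\le1/(16k^2)$. Then some random partition into $k$-sets contains each $B$ with probability $(1+e(B))/\nu$.*

*Proof.* Put $m=2k^2$, and let $h$ be balanced with $\|h\|\le1/(2m)$. List the parts of a uniform partition in random order and cut the list into batches of $m$, leaving fewer than $m$ parts over. For large $K$, a fraction $\rho\ge1/2$ of the parts lie in batches.

Repartition the union $U$ of each batch independently. Give a partition $\mathcal P$ of $U$ into $k$-sets its uniform probability multiplied by
$$1+\sum_{B\in\mathcal P}\big(h(B)-\bar h(U)\big),$$
where $\bar h(U)$ is the mean of $h$ over the $k$-subsets of $U$. This factor is nonnegative and has mean one.

Let $h_j(B)$ be the mean of $h$ over the $k$-sets that meet $B$ in exactly $j$ points. Let $\pi_j$ be the probability that a uniform $k$-subset of an $mk$-set meets a fixed $k$-subset in $j$ points. Under the uniform distribution, given that $B$ is a part in a batch, each other part is a uniform $k$-set disjoint from $B$, and $U$ is a uniform $mk$-set containing $B$. The new partition therefore contains $B$ with probability $(1+\rho\,\mathcal Lh(B))/\nu$, where
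$$\mathcal Lh=h+(m-1)h_0-m\sum_{j=0}^k\pi_jh_j.$$
Every index lies in exactly one part, so $\mathcal Lh$ is balanced. By linearity, $\mathcal L$ maps the space of balanced functions to itself.

A balanced $h$ has mean zero over all $k$-sets, and all but a fraction $O_k(1/K)$ of these avoid $B$. For $u\in B$, it also has mean zero over the $k$-sets containing $u$, and all but a fraction $O_k(1/K)$ of these meet $B$ only in $u$. Hence $\|h_0\|$ and $\|h_1\|$ are $O_k(\|h\|/K)$. A union bound over pairs gives
$$m\sum_{j\ge2}\pi_j\le m\binom k2\frac1{m^2}\le\frac14.$$

For large $K$ we conclude that $\|\mathcal Lh-h\|\le\|h\|/2$. So $\mathcal L$ is invertible on balanced functions, and its inverse has norm at most $2$. Take $h=\mathcal L^{-1}(e/\rho)$, which satisfies $\|h\|\le4\|e\|\le1/(2m)$. ∎

We now prove Theorem 3(b). Implied constants depend only on $M$ and $\gamma$, and $K$ is large in terms of these.

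*Step 1: The level weights have total $\Lambda$.* Put
$$\phi(S)=\frac1{1-\lambda(S)},\qquad Z_u=\sum_{S\not\ni u}\phi(S),\qquad\theta=\frac{2M}{\gamma(K-1)}.$$
Let $y$ be the level weights of $g_u(B)=p_u(B\setminus\{u\})=\phi(B\setminus\{u\})/Z_u$. By (4), we have $1\le\phi\le1/\gamma$ and $\phi(S)\le1+\lambda(S)/\gamma$. Therefore
$$\nu\le Z_u\le(1+\theta/2)\nu,\qquad g_u(B)\ge(1-\theta/2)/\nu.\tag{8}$$

For $u<v$ and an $(M-1)$-set $R$ avoiding both,
$$\phi(R\cup\{u\})-\phi(R\cup\{v\})=(\lambda_u-\lambda_v)\,\phi(R\cup\{u\})\,\phi(R\cup\{v\}).$$
Summing over $R$ gives $0\le Z_v-Z_u\le O(\nu/K)(\lambda_u-\lambda_v)$. For $u<v$ in $B$, write
$$g_v(B)-g_u(B)=\frac{\phi(B\setminus\{v\})-\phi(B\setminus\{u\})}{Z_v}-\frac{\phi(B\setminus\{u\})(Z_v-Z_u)}{Z_uZ_v}.$$
The preceding estimates yield
$$\frac{\lambda_u-\lambda_v}{2\nu}\le g_v(B)-g_u(B)\le\frac{\lambda_u-\lambda_v}{\gamma^2\nu}.\tag{9}$$
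In particular, $g_u(B)$ is largest at $u=\max B$. By (6), every degree of $y$ equals one, and
$$\sum_Py(P)=\sum_Bg_{\max B}(B)=\Lambda.$$

*Step 2: The non-uniform part is spread out.* Obtain $z$ from $y$ by subtracting $(1-\theta)/\nu$ from the weight of every $k$-set. By (8), $z\ge0$. Every degree of $z$ equals $\theta$, so its total weight is at most $K\theta\le4M/\gamma$. Let $z_d$ be its restriction to $d$-sets, with total $Y_d$. We claim that all degrees of $z_d$ are $O(Y_d/K)$.

For $d=k$, this holds because (8) gives $Y_k\ge\theta K/(2k)$.

Let $d\le M$ and $\Delta_i=\lambda_i-\lambda_{i+1}$. By (9), the only $d$-set that can receive weight from $B$ consists of its $d$ largest elements. Up to constant factors, this weight is $\nu^{-1}\sum\Delta_i$, where the sum is over all $i$ with $|B\setminus[i]|=d$. For a given $i$, there are $n_i=\binom i{k-d}\binom{K-i}d$ such sets $B$. Hence $\nu Y_d=\Theta(\sum_i\Delta_in_i)$.

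A fixed index lies in $B\setminus[i]$ for at most $\min\{dn_i/(K-i),K^M\}$ of these sets. So $\nu$ times its degree is at most a constant times
$$\frac{3d}K\sum_{i<b}\Delta_in_i+K^M(\lambda_b-\lambda_K).$$
The first term is $O(\nu Y_d/K)$. For $a\le i<b$ we have $n_i=\Omega(K^{M+1})$, which gives $K^{M+1}(\lambda_a-\lambda_b)=O(\nu Y_d)$. By (4), the second term is also $O(\nu Y_d/K)$. This proves the claim.

*Step 3: The partition.* Let $r$ be the least multiple of $k$ with $r\ge8M/\gamma$, and put $\alpha=\sum_dY_d/r\le1/2$. By Step 2, Lemma 4 applies to each nonzero $z_d$.

With probability $Y_d/r$, draw $r$ disjoint $d$-sets as in that lemma and call them *seeds*. Each set $P$ is then a seed with probability $z(P)$. The seeds cover $rd$ indices, which is a bounded multiple of $k$. Partition the remaining indices uniformly into $k$-sets.

Let $c(B)$ be the probability that $B$ arises in this completion. Each index is covered by a seed with probability $\theta$, so $\sum_{B\ni u}c(B)=\alpha-\theta$, and the seeds meet $B$ with probability at most $k\theta$. Given seeds of size $d$ that avoid $B$, the completion contains $B$ with probability $\binom{K-rd-1}M^{-1}=(1+O(1/K))/\nu$. Hence $c(B)=(\alpha+O(1/K))/\nu$.

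Define $e$ by
$$\frac{1-\theta}\nu-c(B)=(1-\alpha)\frac{1+e(B)}\nu.$$
The left side has all degrees equal to $1-\alpha$, so $e$ is balanced. Moreover $\|e\|=O(1/K)$. With the remaining probability $1-\alpha$, draw the partition that Lemma 5 provides for $e$.

Altogether, every set $P$ is a part with probability exactly $y(P)$. The partition is admissible by Lemma 2, and its expected size is $\Lambda$. ∎

By (9), the value $\Lambda$ in Theorem 3(b) exceeds $\frac1k\sum_B\sum_{u\in B}g_u(B)=K/(M+1)$ whenever $\lambda_1>\lambda_K$. Under the hypotheses of that part, the converses of [2] and [3] are thus tight only for the uniform profile.

## VI. Ranked Priors and Independent Side Information

The lower bounds in Theorems 4 and 5 follow from (2). For Theorem 4, note that $p_w(S)\ge f(S)$ when $w\notin S$, so
$$\Lambda\ge\sum_w\mathbb P(\max\mathbf T<w)=K-\mathbb E\max\mathbf T.$$

### A. Achievability for Theorem 4

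We group nearby ranks and round a vertex of a linear program, in the manner of bin packing algorithms [16].

*Step 1: Grouping.* Fix an integer $L\ge1$. Regard each of $1,\dots,2L$ as an interval of its own. For each $i\ge1$, cut the range $(2^iL,2^{i+1}L]$ into $L$ intervals of length $2^i$. After intersecting with $[K]$, there are $J\le L\ell$ nonempty intervals, where $\ell=\log(4K)$.

Let $\Gamma$ be the group of permutations that preserve every interval, and put $f'(T)=\min_{\pi\in\Gamma}f(\pi T)$. We claim that
$$\sum_Tf'(T)\ge1-2M/L.\tag{10}$$

Since $f$ is ranked, $\mathbb P(v\in\mathbf T)$ is nonincreasing in $v$. The expected number of elements of $\mathbf T$ in the first interval of range $i$ is therefore at most $2/L$ times the expected number in $(2^{i-1}L,2^iL]$. Summing over $i$, we find that $\mathbf T$ avoids all these first intervals with probability at least $1-2M/L$.

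For a set $T$ that avoids them, form $T'$ by lowering each element of range $i$ by $2^i$, for every $i$. The map $T\mapsto T'$ is injective, and each moved element lands in the preceding interval. Hence $f(\pi T')\ge f(T)$ for every $\pi\in\Gamma$, that is, $f'(T')\ge f(T)$. This proves (10).

Let $y$ be the level weights of $g_u(B)=f'(B\setminus\{u\})\le p_u(B\setminus\{u\})$. They are invariant under $\Gamma$. By (6), (10), and the ranking,
$$\sum_Py(P)\le\sum_Bf(B\setminus\{\max B\})=K-\mathbb E\max\mathbf T,$$
$$\sum_P|P|\,y(P)=(K-M)\sum_Tf'(T)\ge K-M-\frac{2MK}L.$$

*Step 2: Rounding.* The *type* $\tau$ of a nonempty set of size at most $k$ lists its intersection sizes $\tau_1,\dots,\tau_J$ with the intervals. Put $|\tau|=\sum_j\tau_j$, and let $Y_\tau$ be the total weight of the sets of type $\tau$. All degrees of $y$ are at most one, so $\sum_\tau Y_\tau\tau_j$ is at most the size of interval $j$.

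The vector $Y$ lies in the bounded polytope
$$\Big\{z\ge0:\ \sum_\tau z_\tau\tau_j=\sum_\tau Y_\tau\tau_j\ \text{ for all }j\in[J]\Big\}.$$
It is therefore the mean of a random vertex $z$, and every vertex has at most $J$ nonzero coordinates.

Given $z$, choose disjoint sets, $\lfloor z_\tau\rfloor$ of each type $\tau$. The constraints ensure that every interval has room for them. Then apply a uniform element of $\Gamma$. Since $\Gamma$ is transitive on each type, a set $P$ occurs with probability at most $y(P)$.

Lemma 2 gives an admissible partition with $K-\sum_\tau\lfloor z_\tau\rfloor(|\tau|-1)$ parts. Consequently,
$$D\le K-\sum_P(|P|-1)y(P)+JM\le K-\mathbb E\max\mathbf T+M\Big(1+\frac{2K}L+L\ell\Big).$$
Take $L=\lceil\sqrt{2K/\ell}\,\rceil\le2\sqrt{2K/\ell}$. The last bracket is then at most $1+3\sqrt{2K\ell}\le5\sqrt{K\ell}$. ∎

### B. Achievability for Theorem 5

We use a sequential form of Kingman's paintbox [17]. Let $\xi_1,\dots,\xi_K$ be independent and uniform on $[0,1)$. Every part will own a subinterval of $[0,1)$. The unowned interval is $[0,V)$, with $V=1$ initially. Process $j=K,K-1,\dots,1$ as follows.

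- If $\xi_j$ lies in an owned interval, add $j$ to the part that owns it.
- Otherwise, open a new part $\{j\}$. Give it the interval $[V-m,V)$, where $m=\min\{\rho_j,V\}$, and replace $V$ by $V-m$.

*Admissibility.* Fix $u$. For $j\ne u$, let $I_j$ indicate that $j$ ends in the same part as $u$. Every interval assigned before step $j$ has length at most $\rho_j$.

For $j>u$, condition on $\xi_{j+1},\dots,\xi_K$ and on which current interval contains $\xi_u$. This determines $I_{j+1},\dots,I_K$ and leaves $\xi_u$ uniform on that interval. If the interval is owned, then $I_j=1$ with probability equal to its length. If it is unowned, the probability is $V\cdot m/V=m$. Both are at most $\rho_j$.

For $j<u$, given $\xi_{j+1},\dots,\xi_K$, the probability that $I_j=1$ is the length owned by the part of $u$, which is again at most $\rho_j$.

So each $I_j$ equals one with probability at most $\rho_j$ given the previous indicators. We can therefore couple them, one at a time, below independent Bernoulli$(\rho_j)$ variables. This proves admissibility.

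*Download.* Put $\Lambda_0=0$ and $\Lambda_j=1+(1-\rho_j)\Lambda_{j-1}$, so that $\Lambda_K=\Lambda$. When $j$ indices remain, define the potential as the number of parts plus $V\Lambda_j$. It starts at $\Lambda$ and ends at $|\Pi|$.

Step $j$ opens a part with probability $V$, so it raises the potential in conditional expectation by
$$V+V(1-m)\Lambda_{j-1}-V\Lambda_j=V(\rho_j-m)\Lambda_{j-1}.$$
Thus $\mathbb E|\Pi|-\Lambda$ is the expected sum of $(\rho_j-m)\Lambda_{j-1}$ over the steps that open a part.

In any run, at most one such step has $m<\rho_j$, because it leaves $V=0$. Its term is less than one, since $m>0$ and
$$\Lambda_{j-1}\le\sum_{n\ge0}(1-\rho_j)^n=\frac1{\rho_j}.$$
Hence $\mathbb E|\Pi|<\Lambda+1$, and (5) completes the proof. ∎

## VII. Conclusion

For any prior under which all demands are possible, the minimum download of single-server PIR with side information is the least expected broadcast rate of a random graph whose out-neighborhoods have prescribed distributions. In the popularity model, XORs over a random partition are exactly optimal for $M=1$, and for general $M$ under the conditions of Theorem 3. They are also asymptotically optimal for ranked priors with fixed $M$, and within one message of optimal for independent side information.

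For $M\ge2$, we do not have a closed form that covers every popularity profile and every $K$. We also do not know whether the error term in Theorem 4 can be made independent of $K$.
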